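\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BY}{\mathbb{Y}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title{Necessary and Sufficient Conditions for the Consistency of\\ Recursive Conditional Kernel Mean Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

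\begin{document}
\maketitle

\begin{abstract}
The conditional kernel mean map encodes the conditional distribution of an output as a Hilbert space valued function of the input. Tam\'as and Cs\'aji estimated it by a R\'ev\'esz type recursion and stated sufficient conditions for consistency in locally compact Polish spaces. We determine when this recursion is consistent. For outputs with a finite moment of order $p>1$ and nonincreasing gains $\gamma_n=O(n^{-1/p})$, we characterize strong $L_p$ consistency and pointwise consistency by deterministic conditions. The smoothers and the measurable input space are arbitrary. In $\RR^d$, with the usual smoothers and bandwidths $h_n\to0$, strong universal consistency holds if and only if $\sum_n\gamma_nh_n^d=\infty$ and $\gamma_n=O(n^{-1/p})$. For bounded output kernels the second condition becomes $\gamma_n\log n\to0$. With suitable smoothers the same recursion is universally consistent on every separable metric space, whenever the embedding exists. Two examples show that the small ball condition used earlier does not suffice for consistency.
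\end{abstract}

\section{Introduction}

A {\em kernel mean embedding} represents a distribution by an element of the reproducing kernel Hilbert space (RKHS) of a kernel $\ell$ \citep{smola}. For an input-output pair $(X,Y)$, the {\em conditional kernel mean map} $\mu_*(x)=\EE[\ell(\cdot,Y)\,|\,X=x]$ does this for all the conditional distributions of $Y$ \citep{song,park}. \citet{tc} proposed to learn $\mu_*$ from a data stream by the recursion
\begin{equation}\label{rec}
\begin{aligned}
\mu_1(x)&\doteq\ell(\cdot,Y_1),\\
\mu_n(x)&\doteq\big(1-\gamma_n\kappa_n(x,X_n)\big)\,\mu_{n-1}(x)+\gamma_n\kappa_n(x,X_n)\,\ell(\cdot,Y_n).
\end{aligned}
\end{equation}
We have normalized the {\em smoothers} $\kappa_n$ to take values in $[0,1]$, and we call $\gamma_n\in(0,1]$ the {\em gains}. Their main theorem asserts weak and strong $L_2$ consistency if $\EE[\ell(Y,Y)]<\infty$, the input space is locally compact and Polish, the smoothers shrink, small balls have enough mass, and $\sum_n\gamma_n^2<\infty$. They also ask whether universally consistent estimates of Hilbert space valued regression functions exist in greater generality. Here we give necessary and sufficient conditions for the consistency of \eqref{rec}, and we answer this question using the same recursion.

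\paragraph{Related works}
For real outputs and Euclidean inputs, \eqref{rec} is due to \citet{revesz}. Its strong universal $L_2$ consistency with square summable gains is treated by \citet{gw97}, see also \citet[Theorem 25.1]{gkkw}. \citet{walk} gave sufficient conditions for universal pointwise consistency with integrable outputs, and \citet{mps} obtained rates under density and smoothness assumptions. In separable metric spaces, universally consistent non-recursive rules are known for classification \citep{hksw}, for real valued $L_p$ regression \citep{gweiss} and for metric losses \citep{ck}. Averaging over balls can fail in such spaces \citep{preiss,cg}. For nearest neighbors, unbounded outputs cause further failures \citep{gpww}.

Without inputs, \eqref{rec} is a weighted mean. In that case our conditions on the gains are familiar. See \citet{jop} for integrable variables, \citet{bt} for higher moments and Riesz means, and \citet{benaim} for subgaussian noise. \citet{nguyen} study the trade-off between moments and step sizes in general stochastic approximation. These results do not cover the conditional problem. There the restoring force at $x$ may vanish much faster than the gain, the local moments of the output need not be bounded, and the error has to be integrated over $x$.

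\paragraph{Contributions}
Our main result, Theorem \ref{main}, says that the recursion is strongly consistent for all outputs with a finite $p$-th moment exactly when almost every point is updated enough and the {\em expectation} of the estimate is consistent. It uses no topology, symmetry or small ball assumption. The only standing assumption concerns the gains, and Proposition \ref{gains} shows that their order cannot be enlarged. For nonincreasing gains the exact thresholds are as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Outputs & Gains\\
\hline\hline
$\EE[\ell(Y,Y)]<\infty$ & $\gamma_n=O(n^{-1/2})$\\
$\EE[\ell(Y,Y)^{p/2}]<\infty$, $\ 1\le p<\infty$ & $\gamma_n=O(n^{-1/p})$\\
$\ell(Y,Y)$ bounded & $\gamma_n=o(1/\log n)$\\
\hline
\end{tabular}
\end{center}
The main new tool is Lemma \ref{key}. It bounds the fluctuation of the estimate by a power of its own mean, uniformly over all smoothers.

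Section 2 introduces the conditions on the gains, and Section 3 proves the characterization. Section 4 applies it to Euclidean spaces, Riemannian manifolds and arbitrary separable metric spaces. The condition on the expectation does not follow from a small ball assumption: Propositions \ref{tree} and \ref{surface} show that Theorems 10 and 11 and Corollary 14 of \citet{tc} do not hold in the generality stated.

\paragraph{Applications}
The most common output kernels, such as the Gaussian, are bounded, so the last row of the table applies. This widens the choice of bandwidths considerably. For example, the classical bandwidth for Lipschitz regression in $\RR^d$ is $h_n=n^{-1/(d+2)}$. If $d\ge3$, then every square summable gain sequence has $\sum_n\gamma_nh_n^d<\infty$, which rules out universal consistency. With $\gamma_n=n^{-2/(d+2)}$, Corollary \ref{euclid} gives strong universal consistency precisely for $p\ge1+d/2$, and in particular for all bounded output kernels.

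\section{Kernel Mean Embeddings and Gain Sequences}

\subsection{Statistical Setting}

Let $\BX$ be a measurable space with a probability measure $Q$. We write $\norm{\cdot}_p$ for the norm of $L_p(Q)$, and ``a.e.'' refers to $Q$. An {\em output model} consists of a measurable space $\BY$, a measurable positive definite kernel $\ell$ on $\BY$ with a separable RKHS $\CG$, and a distribution of $(X,Y)$ under which $X$ has law $Q$. Throughout we assume:
\begin{itemize}
\item[A1] {\em The pairs $(X_1,Y_1),(X_2,Y_2),\dots$ are independent copies of $(X,Y)$.}
\end{itemize}
Let $\CF_n$ be the $\sigma$-algebra generated by the first $n$ pairs. The feature $Z\doteq\ell(\cdot,Y)$ is a random element of $\CG$ with $\norm{Z}_\CG^2=\ell(Y,Y)$. For $1\le p\le\infty$, let $\CM_p$ be the class of output models with $\norm{Z}_\CG\in L_p(\PP)$. Thus $\CM_1$ consists of all models for which the embedding exists as a Bochner integral, and $\CM_2$ is the class studied by \citet{tc}. The linear kernel on $\RR$ gives ordinary regression with $Z=Y$. Our proofs use only that $\CG$ is a separable Banach space.

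\subsection{The Recursion without Inputs}

The gains $\gamma_n\in(0,1]$ are deterministic, and $\gamma_1\doteq1$. We consider the following conditions.
\begin{itemize}
\item[G$_p$] {\em $\sup_{t>0}\,t^p\,\#\{n:\gamma_n\ge t\}<\infty$, where $1\le p<\infty$.}
\item[G$_\infty$] {\em $\sum_n\exp(-\varepsilon/\gamma_n)<\infty$ for every $\varepsilon>0$.}
\end{itemize}
Each implies $\gamma_n\to0$, and $\sum_n\gamma_n^p<\infty$ implies G$_p$. For nonincreasing gains, G$_p$ means $\gamma_n=O(n^{-1/p})$ and G$_\infty$ means $\gamma_n\log n\to0$. For the latter, note that G$_\infty$ and monotonicity make $n\exp(-\varepsilon/\gamma_n)$ bounded.

These conditions are already necessary for estimating an unconditional embedding. The arguments are classical, cf.\ \citet{jop}, and we include them for completeness.

\begin{proposition}\label{gains}
Let $1\le p\le\infty$, and let the gains be nonincreasing if $p=\infty$. Suppose that $\widehat\mu_n\doteq(1-\gamma_n)\widehat\mu_{n-1}+\gamma_nY_n$ tends to $\EE Y$ almost surely for every real $Y\in L_p(\PP)$. Then {\rm G}$_p$ holds.
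\end{proposition}

\begin{proof}
Convergence implies $\gamma_n(Y_n-\widehat\mu_{n-1})\to0$. Taking $Y$ to be a random sign shows that $\gamma_n\to0$. Hence $\gamma_nY_n\to0$ almost surely for every $Y\in L_p(\PP)$.

Let $p<\infty$ and $N(t)\doteq\#\{n:\gamma_nt\ge1\}$, which is finite. If G$_p$ fails, there are $1\le t_1<t_2<\cdots$ with $N(t_k)\ge2^kt_k^p$. Let $Y=t_k$ with probability $2^{-k}t_k^{-p}$ for $k\ge1$, and $Y=0$ otherwise. Then $\EE Y^p=1$ and $\sum_n\PP(\gamma_nY_n\ge1)=\EE N(Y)=\infty$. By the Borel--Cantelli lemma, this contradicts $\gamma_nY_n\to0$.

Let $p=\infty$, and suppose that $\gamma_n\log n\ge c>0$ along a subsequence. Let $Y$ be uniform on $\{0,1\}$, and put $L\doteq\lceil(\log n)/2\rceil$. Since $2^{-L}n/L\to\infty$, with probability tending to one the sample contains a run of $L$ ones with indices in $(n/2,n]$. So almost surely this occurs for infinitely many $n$ of the subsequence. Across such a run, $1-\widehat\mu$ is multiplied by at most $e^{-L\gamma_n}\le e^{-c/2}$. This contradicts $\widehat\mu_n\to1/2$.
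\end{proof}

If G$_p$ holds with $p<\infty$, then for $u\ge0$ and $k>p$ we have
\begin{align}
&\sum_n\BI(\gamma_nu>1)\le\sum_n\min(\gamma_nu,1)^k=\int_0^1kt^{k-1}\,\#\{n:\gamma_nu\ge t\}\dd t\le Cu^p,\label{count1}\\
&\sum_n(\gamma_nu-1)_+=\int_1^\infty\#\{n:\gamma_nu\ge t\}\dd t\le Cu^p\qquad\text{if }p>1.\label{count2}
\end{align}
Here and below, $C$ is a constant that may change from line to line. It never depends on $n$ or $x$.

\section{Recursive Conditional Kernel Mean Estimates}

Let $\kappa_n:\BX\times\BX\to[0,1]$ be arbitrary measurable functions. We set $\kappa_1\doteq1$, so that the initialization in \eqref{rec} is an ordinary step. Put
\[
g_n(x)\doteq\gamma_n\kappa_n(x,X_n),\qquad q_n(x)\doteq\int\kappa_n(x,z)\dd Q(z),\qquad\bar g_n(x)\doteq\EE g_n(x)=\gamma_nq_n(x).
\]
For an integrable function $F$ of $(X,Y)$, write $F_i\doteq F(X_i,Y_i)$ and $F_*(x)\doteq\EE[F\,|\,X=x]$. Running the recursion on the data $F_i$ yields
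\[
\hT_nF(x)\doteq\sum_{i=1}^nW_{n,i}(x)F_i,\qquad W_{n,i}\doteq g_i\prod_{l=i+1}^n(1-g_l).
\]
In particular $\mu_n=\hT_nZ$. By independence $\EE\,\hT_nF=T_nF_*$, where
\[
T_nf\doteq\sum_{i=1}^nw_{n,i}\,A_if,\qquad w_{n,i}\doteq\bar g_iP_{n,i},\qquad P_{n,i}\doteq\prod_{l=i+1}^n(1-\bar g_l),
\]
and $A_if(x)\doteq\int\kappa_i(x,z)f(z)\dd Q(z)/q_i(x)$, with $0/0\doteq0$. Both $(W_{n,i})_i$ and $(w_{n,i})_i$ are probability weights. The linear operators $T_n$ depend only on $Q$, the gains and the smoothers.

\subsection{Notions of Consistency}

\begin{definition}
Given $p$, let $s\doteq p$ if $p<\infty$, and $s\doteq2$ if $p=\infty$. Random functions $\varphi_n$ converge to $\varphi$
\begin{itemize}[nosep]
\item {\em pointwise}, if almost surely $\varphi_n(x)\to\varphi(x)$ in norm for a.e.\ $x$;
\item {\em strongly}, if $\int\norm{\varphi_n-\varphi}^s\dd Q\to0$ almost surely;
\item {\em weakly}, if $\EE\int\norm{\varphi_n-\varphi}^s\dd Q\to0$.
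\end{itemize}
The recursion is consistent on $\CM_p$ in one of these senses if $\mu_n\to\mu_*$ in that sense for every model in $\CM_p$. It is {\em universally} consistent on $\CM_p$ if this holds for every $Q$.
\end{definition}

By Fubini's theorem, the order of ``almost surely'' and ``for a.e.\ $x$'' does not matter. We shall need the {\em excitation condition}
\begin{itemize}
\item[E] {\em $\sum_n\gamma_nq_n(x)=\infty$ for a.e.\ $x$.}
\end{itemize}
At such a point $P_{n,i}(x)\to0$ for each fixed $i$. Also $W_{n,i}(x)\to0$ almost surely, because this sequence is nonincreasing in $n$ and its mean tends to zero. Hence, for real sequences $(c_i)$,
\begin{equation}\label{toeplitz}
\sum_{i\le n}w_{n,i}(x)\,c_i\to c\quad\text{if }c_i\to c,\qquad\sum_{i\le n}P_{n,i}(x)\,c_i\to0\quad\text{if }\sum_i|c_i|<\infty.
\end{equation}

\begin{lemma}\label{excite}
For any gains and any $p$, consistency on $\CM_p$ in any of the three senses implies {\rm E}.
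\end{lemma}

\begin{proof}
Let $Y$ be a random sign independent of $X$, with the linear kernel, and put $v_n(x)\doteq\EE\mu_n(x)^2$. Since $|\mu_n|\le1$, consistency gives $\int v_n\dd Q\to0$. By Fatou's lemma, $\liminf_nv_n=0$ a.e. On the other hand, $v_n=\EE\sum_iW_{n,i}^2\ge1/n$ and $v_n\ge\EE(1-g_n)^2\,v_{n-1}\ge(1-2\bar g_n)v_{n-1}$. Therefore $\liminf_nv_n(x)>0$ wherever $\sum_n\bar g_n(x)<\infty$.
\end{proof}

\subsection{Characterization of Consistency}

\begin{theorem}\label{main}
Let $\BX$ be a measurable space with a probability measure $Q$, and let $1<p\le\infty$. Assume {\rm A1} and {\rm G}$_p$.
\begin{enumerate}[label=(\alph*)]
\item The recursion \eqref{rec} is pointwise consistent on $\CM_p$ if and only if {\rm E} holds and $T_nf\to f$ a.e.\ for every real $f\in L_p(Q)$.
\item Suppose that either the gains are nonincreasing, or $\sup_nT_n|f|\in L_p(Q)$ for every $f\in L_p(Q)$. Then the recursion is strongly consistent on $\CM_p$ if and only if {\rm E} holds and $\norm{T_nf-f}_s\to0$ for every real $f\in L_p(Q)$.
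\item The conditions in (b) also imply weak consistency on $\CM_p$, provided that $p=\infty$ or
\begin{equation}\label{weak11}
Q(A_n|f|>t)\le C\norm{f}_1/t\qquad\text{for all }n,\ t>0,\ f\in L_1(Q).
\end{equation}
\end{enumerate}
For $p=1$ the ``if'' parts of (a) and (b) remain true, and the conditions in (b) imply weak consistency.
\end{theorem}

Condition E lets the recursion forget each single observation. The condition on $T_n$ says that the bias vanishes for real valued targets. Once both hold, the random error vanishes almost surely, whatever the input space is. The second alternative in (b) is automatic for $p=\infty$.

The proof rests on a bound for the fluctuations of a truncated scalar recursion. Let $p<\infty$, and let $U\ge1$ be a real function of $(X,Y)$ with $\EE U^p<\infty$. Define
\begin{gather*}
U_n'\doteq\min(U_n,1/\gamma_n),\qquad S_n\doteq\sum_{i=1}^nW_{n,i}U_i',\qquad m_n\doteq\EE S_n,\qquad R_n\doteq\hT_nU-S_n,\\
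\lambda_n\doteq\max(1,\gamma_2m_1,\dots,\gamma_nm_{n-1}),\qquad\psi_n\doteq m_n^{3/4}\lambda_n^{1/4},\qquad V_n\doteq\frac{S_n-m_n}{\psi_n}.
\end{gather*}
Apart from $U_n'$, these are functions of $x$. We have $U_n'\ge1$, $m_n\ge1$ and
\begin{equation}\label{psi}
1\le\psi_n\le\max_{i\le n}m_i.
\end{equation}
For nonincreasing gains $m_{n-1}\le1/\gamma_n$, so that $\lambda_n=1$ and $\psi_n=m_n^{3/4}$.

\begin{lemma}\label{key}
Let $1\le p<\infty$, and assume {\rm G}$_p$ and {\rm E}. Then $V_n(x)\to0$ almost surely for a.e.\ $x$. Moreover, for every finite measure $\nu\ll Q$, we have $\int|V_n|^{4p}\dd\nu\to0$ almost surely and in mean.
\end{lemma}

\begin{proof}
As in \citet{tc}, we construct an almost supermartingale in the sense of \citet{rs}. The normalization by $\psi_n$ creates an additional contraction, which absorbs the variance of the updates. Fix $x$, put $r\doteq4p$, and let $n\ge2$ satisfy $\gamma_n\le1/2$. With $b_n\doteq\EE[g_nU_n']$ we have
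\[
m_n=(1-\bar g_n)m_{n-1}+b_n\ge m_{n-1}/2.
\]
Subtracting this equation from $S_n=S_{n-1}+g_n(U_n'-S_{n-1})$ gives
\[
V_n=\alpha_nV_{n-1}+\eta_n-\EE[\eta_n\,|\,\CF_{n-1}],\qquad\alpha_n\doteq(1-\bar g_n)\frac{\psi_{n-1}}{\psi_n},\qquad\eta_n\doteq\frac{g_n(U_n'-S_{n-1})}{\psi_n}.
\]
Put
\[
t_n\doteq(\gamma_nU_n')^{1/2}\in[\gamma_n^{1/2},1],\qquad\Theta_n\doteq g_n\Big(1+\frac{U_n'}{m_n}\Big)\le2t_n^2,\qquad\delta_n\doteq\EE\Theta_n=\bar g_n+\frac{b_n}{m_n}.
\]
The pair $(t_n,\Theta_n)$ is independent of $\CF_{n-1}$. Since $\lambda_{n-1}\le\lambda_n$, the weighted inequality of arithmetic and geometric means yields
\begin{equation}\label{contr}
0\le\alpha_n\le(1-\bar g_n)\Big(\frac{m_{n-1}}{m_n}\Big)^{3/4}=(1-\bar g_n)^{1/4}\Big(1-\frac{b_n}{m_n}\Big)^{3/4}\le1-\frac{\delta_n}{4}.
\end{equation}

Next we bound $\eta_n$. Write $V\doteq V_{n-1}$, so that $S_{n-1}=m_{n-1}+\psi_{n-1}V$. From $m_{n-1}\le2m_n$ and $\lambda_n\ge\gamma_nm_{n-1}$ we obtain $\psi_{n-1}\le2\psi_n$ and $m_{n-1}\le2\gamma_n^{-1/4}\psi_n$. Also $\psi_n^2\ge m_n$ and $g_n\le\gamma_n$. Thus
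\begin{equation}\label{eta}
\eta_n^2\le3g_n^2\Big(\frac{(U_n')^2}{m_n}+4\gamma_n^{-1/2}+4V^2\Big)\le12\,\Theta_n\,(t_n+\gamma_nV^2).
\end{equation}
As $\Theta_n\le2$, it follows that $|\eta_n|^r\le C\,\Theta_n(t_n^{r/2}+\gamma_n|V|^r)$.

Taylor's formula gives $|v+\xi|^r\le|v|^r+r|v|^{r-2}v\xi+C(|v|^{r-2}\xi^2+|\xi|^r)$ for all real $v$ and $\xi$. We apply it with $v=\alpha_nV$ and $\xi=\eta_n-\EE[\eta_n|\CF_{n-1}]$. The linear term has zero conditional mean, so \eqref{contr} and \eqref{eta} give
\[
\EE\big[|V_n|^r\,\big|\,\CF_{n-1}\big]\le\Big(1-\frac{\delta_n}{4}\Big)|V|^r+C\,\EE\Big[\Theta_n\big(t_n|V|^{r-2}+\gamma_n|V|^r+t_n^{r/2}\big)\,\Big|\,\CF_{n-1}\Big],
\]
where $C$ depends only on $p$. By Young's inequality, $Ct_n|V|^{r-2}\le|V|^r/16+C't_n^{r/2}$. Choose $n_0$, independently of $x$, so that $\gamma_n\le1/2$ and $C\gamma_n\le1/16$ for $n>n_0$. Since $\Theta_nt_n^{r/2}\le2(\gamma_nU_n')^{p+1}$, for $n>n_0$ we get
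\begin{equation}\label{super}
\EE\big[|V_n|^r\,\big|\,\CF_{n-1}\big]\le\Big(1-\frac{\bar g_n}{8}\Big)|V_{n-1}|^r+\beta_n,\qquad\beta_n\doteq C\,\EE\min(\gamma_nU,1)^{p+1}.
\end{equation}
The numbers $\beta_n$ do not depend on $x$, and they are summable by \eqref{count1}.

We have $|V_{n_0}|\le\max_{i\le n_0}1/\gamma_i$. Taking expectations in \eqref{super} and iterating shows that $\EE|V_n(x)|^r$ is bounded uniformly in $x$ and $n\ge n_0$. It also shows that $\EE|V_n(x)|^r\to0$ wherever $\sum_n\bar g_n(x)=\infty$. By bounded convergence, $\EE\int|V_n|^r\dd\nu\to0$. Finally, $|V_n(x)|^r+\sum_{i>n}\beta_i$ and its $\nu$-integral are nonnegative supermartingales for $n\ge n_0$. They converge almost surely, and by Fatou's lemma their limits vanish whenever their means tend to zero.
\end{proof}

The next two lemmas are proved in Appendices A and B.

\begin{lemma}\label{bounded}
Assume {\rm G}$_\infty$, and let $F$ be a bounded real function of $(X,Y)$. If $\sum_n\bar g_n(x)=\infty$, then $\hT_nF(x)-T_nF_*(x)\to0$ almost surely.
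\end{lemma}

\begin{lemma}\label{remainder}
Let $1<p<\infty$, and assume {\rm G}$_p$, {\rm E} and \eqref{weak11}. Then $\EE\norm{R_n}_p^p\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Condition E is necessary by Lemma \ref{excite}, so we assume it throughout.

{\em Step 1: two estimates for $p<\infty$.} By \eqref{count1} and the Borel--Cantelli lemma, almost surely $U_i=U_i'$ for all large $i$. Each weight $W_{n,i}\in[0,1]$ tends to zero pointwise. Hence
\begin{equation}\label{Rn}
R_n\to0\quad\text{pointwise and strongly.}
\end{equation}
For nonincreasing gains, H\"older's inequality gives
\begin{equation}\label{holder}
\norm{S_n-m_n}_p\le\norm{V_n}_{4p}\,\norm{m_n}_p^{3/4}.
\end{equation}
Under the second alternative in (b), $\bar u\doteq\sup_nT_nU_*\in L_p(Q)$. Since $m_n\le T_nU_*$, \eqref{psi} gives $\psi_n\le\bar u$. Lemma \ref{key} with $\mathrm d\nu=\bar u^p\dd Q$ then shows that
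\begin{equation}\label{domin}
\norm{S_n-m_n}_p^p\le\int|V_n|^p\dd\nu\to0\quad\text{almost surely and in mean.}
\end{equation}

{\em Step 2: sufficiency for real outputs.} We show that $\hT_nF\to F_*$, in the sense claimed, for every real $F\in L_p(\PP)$. For $p=\infty$ this follows from Lemma \ref{bounded} and bounded convergence.

Let $p<\infty$. As $F=(1+F_+)-(1+F_-)$, we may take $F=U\ge1$. For $L\in\mathbb N$ put $u_L\doteq(\min(U,L))_*$, and choose $i_L$ so that $1/\gamma_i\ge L$ for $i\ge i_L$. For $n\ge i_L$ we have
\[
T_nu_L-L\sum_{i<i_L}w_{n,i}\;\le\;m_n\;\le\;T_nU_*.
\]
As $L\to\infty$, $u_L\uparrow U_*$ a.e.\ and in $L_p(Q)$. Therefore $m_n\to U_*$ a.e.\ in case (a), and in $L_p(Q)$ in case (b).

In case (a), $(\psi_n(x))$ is bounded for a.e.\ $x$ by \eqref{psi}. So $S_n-m_n\to0$ pointwise by Lemma \ref{key}. In case (b), $S_n-m_n\to0$ strongly and weakly, by Lemma \ref{key} and \eqref{holder}, or by \eqref{domin}. Together with \eqref{Rn}, this proves pointwise and strong convergence, respectively. Weak convergence also requires $\EE\norm{R_n}_p^p\to0$. For $p>1$ this is Lemma \ref{remainder}. For $p=1$ we have $\EE\norm{R_n}_1=\int(T_nU_*-m_n)\dd Q\to0$.

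{\em Step 3: sufficiency for general outputs.} Choose $\CG$-valued functions $Z^{(k)}$ of $Y$, each with finitely many values, such that $F^{(k)}\doteq\norm{Z-Z^{(k)}}_\CG$ satisfies $\EE(F^{(k)})^s\le2^{-k}$. Then $F^{(k)}\in L_p(\PP)$, and $F^{(k)}_*\to0$ a.e.\ and in $L_s(Q)$. The weights are nonnegative, so
\[
\norm{\mu_n-\mu_*}_\CG\le\norm{\hT_nZ^{(k)}-Z^{(k)}_*}_\CG+|\hT_nF^{(k)}-F^{(k)}_*|+2F^{(k)}_*.
\]
For fixed $k$ the first two terms tend to zero in the required sense. This is Step 2, applied to finitely many indicators and to $F^{(k)}$. Now let $k\to\infty$.

{\em Step 4: necessity of the condition on $T_n$.} Let $f\in L_p(Q)$, and take $Y=f(X)$ with the linear kernel. If $p=\infty$, the claim follows from Lemma \ref{bounded} and bounded convergence. Let $1<p<\infty$. By linearity we may assume $f\ge1$, and we put $U\doteq Y$. By consistency and \eqref{Rn}, $S_n\to f$ pointwise in case (a), and strongly in case (b).

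In case (a), \eqref{psi} gives $m_n\le S_n+|V_n|\max_{i\le n}m_i$. For a.e.\ $x$, almost surely $S_n(x)$ is bounded and $V_n(x)\to0$. Hence $m_n(x)$ is bounded, and so $m_n(x)\to f(x)$.

In case (b) with nonincreasing gains, \eqref{holder} gives $\norm{m_n}_p\le\norm{S_n}_p+o(1)\norm{m_n}_p^{3/4}$ almost surely. Hence $\norm{m_n}_p$ is bounded, and \eqref{holder} yields $\norm{m_n-f}_p\to0$. Under the second alternative the same conclusion follows from \eqref{domin}.

It remains to remove the truncation. The numbers $\varepsilon_i\doteq\EE(\gamma_iU-1)_+$ are summable by \eqref{count2}, and
\[
0\le T_nf-m_n=\sum_{i\le n}P_{n,i}\,\EE[g_i(U_i-U_i')]\le\sum_{i\le n}P_{n,i}\,\varepsilon_i.
\]
The right hand side is uniformly bounded and tends to zero a.e.\ by \eqref{toeplitz}. Thus it also tends to zero in $L_p(Q)$.
\end{proof}

\subsection{The Role of Stone's Condition}

For smoothers that shrink in a metric space, the condition on $T_n$ reduces to a norm bound.

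\begin{corollary}\label{stone}
Let $(\BX,\varrho)$ be a separable metric space and $1<p<\infty$. Let the gains be nonincreasing with $\gamma_n=O(n^{-1/p})$. Assume {\rm E}, and assume that for a.e.\ $x$
\begin{equation}\label{local}
A_n\big[\BI(\varrho(x,\cdot)>\delta)\big](x)\to0\qquad\text{for all }\delta>0.
\end{equation}
Then the recursion is strongly consistent on $\CM_p$ if and only if\/ $\sup_n\norm{T_n}_{L_p\to L_p}<\infty$.
\end{corollary}

\begin{proof}
If $f$ is bounded and Lipschitz, then \eqref{local} gives $A_n|f-f(x)|(x)\to0$ a.e. By \eqref{toeplitz} and bounded convergence, $T_nf\to f$ in $L_p(Q)$. Such functions are dense in $L_p(Q)$, and each $T_n$ is a bounded operator, since $|T_nf|\le n\norm{f}_1$. The claim follows from Theorem \ref{main}(b) and the Banach--Steinhaus theorem.
\end{proof}

\citet{tc} write the update weight as $a_nk_n\le1$, where $k_n\le H(0)/r_n$. This is \eqref{rec} with $\gamma_n=\min(1,H(0)a_n/r_n)$ and $\kappa_n=a_nk_n/\gamma_n$. The hypotheses of their Theorem 10 imply G$_2$, E and \eqref{local}. Their proof also uses the domination condition of \citet{stone}, which here reads $\sup_n\norm{T_n}_{L_1\to L_1}<\infty$, and refers to the Euclidean case for it. That condition does not follow from their hypotheses, and neither does consistency. The next example is modelled on the known failures of the differentiation of measures \citep{preiss,cg}. We write $B(x,h)$ for an open ball.

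\begin{proposition}\label{tree}
Let $a_n=1/n$, $r_n=n^{-1/4}$ and $\gamma_n=a_n/r_n$. There are a compact metric space, a measure $Q$ and bandwidths $h_n\to0$ with $Q(B(x,h_n))\ge r_n$ for all $x$ and $n$, such that the following holds. For $\kappa_n(x,z)=\BI(\varrho(x,z)<h_n)$, $n\ge2$, and a noiseless binary output, $\liminf_n\int|\mu_n-\mu_*|^2\dd Q\ge1/2$ almost surely.
\end{proposition}

\begin{proof}
Take a rooted tree in which each vertex of depth $k-1$ has $4^k$ children, joined to it by edges of length $2^{-k}$. Let $N_k$ be the number of vertices of depth $k\ge0$. Let $\BX$ consist of the vertices and of the set $\partial$ of infinite rays from the root, with the path metric. This space is compact. Give each vertex of depth $k$ the mass $2^{-k-2}/N_k$, and spread the remaining mass $1/2$ uniformly over $\partial$. Then $\inf_xQ(B(x,h))>0$ for each $h>0$, so the small ball bound holds if $h_n\to0$ slowly enough.

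Let $x\in\partial$ and $2^{-k}<h\le2^{1-k}$. The ball $B(x,h)$ contains the vertex of depth $k$ on $x$. Every ray in the ball passes through the vertex of depth $k+1$ on $x$. Hence
\[
\frac{Q(\partial\cap B(x,h))}{Q(B(x,h))}\le\frac{1/(2N_{k+1})}{2^{-k-2}/N_k}=2^{-k-1}\le h.
\]
Let $Y\doteq\BI_\partial(X)$, with the linear kernel. Since $\gamma_nq_n\ge1/n$, \eqref{toeplitz} gives $T_n\BI_\partial\to0$ on $\partial$. By Lemma \ref{bounded}, $\mu_n(x)\to0$ almost surely for each $x\in\partial$, whereas $\mu_*=1$ on $\partial$.
\end{proof}

This example satisfies all hypotheses of Theorems 10 and 11 of \citet{tc}, and the estimate is neither weakly nor strongly consistent.

\section{Applications to Three Classes of Input Spaces}

We now turn Theorem \ref{main} into explicit conditions for universal consistency. In the first two subsections $\varrho$ is the Euclidean or the geodesic distance, and
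\begin{equation}\label{radial}
\kappa_n(x,z)\doteq K\big(\varrho(x,z)/h_n\big)\quad(n\ge2),\qquad h_n\to0.
\end{equation}
The function $K:[0,\infty)\to[0,1]$ is nonincreasing, with $K(0)=1$ and $0<\int_0^\infty K(t)\,t^{d-1}\dd t<\infty$. Up to scaling, this covers the box, Gaussian, Laplace and Epanechnikov kernels. The bandwidths need not be monotone.

\subsection{Euclidean Spaces}

\begin{corollary}\label{euclid}
Let $\BX=\RR^d$ with the smoothers \eqref{radial}, and let $1<p\le\infty$. If $p=\infty$, let the gains be nonincreasing. The following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item $\sum_n\gamma_nh_n^d=\infty$ and {\rm G}$_p$ holds;
\item the recursion is universally pointwise consistent on $\CM_p$;
\item the recursion is universally strongly consistent on $\CM_p$.
\end{enumerate}
Each of them implies universal weak consistency on $\CM_p$. Statements (i) and (ii) are also equivalent for $p=1$.
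\end{corollary}

\begin{proof}
Assume (ii) or (iii). If $Q$ is a point mass, then \eqref{rec} is the recursion of Proposition \ref{gains}, so G$_p$ holds. If $Q$ is uniform on a ball, then $q_n\le Ch_n^d$ for $n\ge2$, so $\sum_n\gamma_nh_n^d=\infty$ by Lemma \ref{excite}.

Assume (i), and let $Q$ be arbitrary. We use Theorem \ref{besi} from Appendix C. Choose $R>0$ with $K(R)>0$. For a.e.\ $x$ there is $c_x>0$ such that $q_n(x)\ge K(R)\,Q(B(x,Rh_n))\ge c_xh_n^d$ for large $n$. This gives E.

The sets $\{z:\kappa_n(x,z)>t\}$, $0<t<1$, are balls centered at $x$. Integrating over $t$ shows that $A_n|f|\le Mf$, where $M$ is the centered maximal operator of $Q$. Hence $\sup_nT_n|f|\le Mf$. This gives \eqref{weak11} and, for $p>1$, the second alternative in Theorem \ref{main}(b).

Let $f\in L_1(Q)$ and $\varepsilon>0$. For a.e.\ $x$ there is $\delta>0$ such that $|f-f(x)|$ has average at most $\varepsilon$ over every ball centered at $x$ with radius at most $\delta$. We split the integral at distance $\delta$ and use the level sets on the inner part. For large $n$ this gives
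\[
A_n|f-f(x)|(x)\le\varepsilon+\frac{K(\delta/h_n)}{c_xh_n^d}\big(\norm{f}_1+|f(x)|\big).
\]
The monotonicity and integrability of $K$ imply $t^dK(t)\to0$ as $t\to\infty$. Thus $A_nf\to f$ a.e., and $T_nf\to f$ a.e.\ by \eqref{toeplitz}. If $f\in L_p(Q)$ with $p>1$, domination by $Mf$ gives convergence in $L_s(Q)$. Theorem \ref{main} now yields all the claims.
\end{proof}

\subsection{Riemannian Manifolds}

\begin{corollary}\label{manifold}
Let $\BX$ be a connected $d$-dimensional smooth Riemannian manifold, not necessarily complete, with the smoothers \eqref{radial}. The equivalence of (i) and (ii) in Corollary \ref{euclid} remains valid for $1\le p\le\infty$, and the whole corollary remains valid for $p=\infty$. For $1<p<\infty$ the whole corollary is valid when $Q$ ranges over the compactly supported distributions.
\end{corollary}

\begin{proof}
For necessity, replace the uniform distribution on a ball by its image in a small coordinate ball, where $\varrho$ is comparable to the Euclidean distance. For sufficiency, repeat the previous proof. Parts (a) and (b) of Theorem \ref{besi} hold for every $Q$. The maximal inequality in part (c) was needed only for strong and weak consistency with $1<p<\infty$.
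\end{proof}

Completeness of the manifold cannot replace the compactness of the support. The next example uses the parameters of Corollary 14 of \citet{tc}, with $\varepsilon=1/2$.

\begin{proposition}\label{surface}
Let $K=\BI_{[0,1)}$, $\gamma_n=n^{-3/4}$ and $h_n=n^{-1/8}$. There are a complete connected Riemannian surface and a measure $Q$ on it for which the recursion is neither weakly nor strongly consistent on $\CM_2$.
\end{proposition}

\begin{proof}
Choose $n_k$ so that $h_{n_k}<1/10$ and $t_k\doteq\sum_{n_k<n\le2n_k}\gamma_n\ge2^{k+1}(k^3+1)$. For each $k\ge1$, change the metric of the plane inside the unit disc around $(10k,0)$, so that it contains a geodesic disc $D_k$ of radius $1$, center $z_k$ and constant negative curvature. The surface is complete, since a divergent curve crosses infinitely many flat annuli of fixed width.

As the curvature tends to $-\infty$, the distance between two points at distance $r$ from $z_k$ and at a fixed positive angle tends to $2r$. We can therefore arrange that $D_k$ contains $k^3$ points at distance $\frac34h_{n_k}$ from $z_k$ whose mutual distances exceed $h_{n_k}$. Give mass $1/t_k$ to each of these points and to $z_k$. Put the remaining mass at a point outside the discs. Let $f(z_k)\doteq\sqrt{t_k}/k$ and $f\doteq0$ elsewhere, so that $f\in L_2(Q)$.

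Let $x$ be one of the $k^3$ points, and let $n_k<n\le2n_k$. The only atoms in $B(x,h_n)$ are $x$ and $z_k$. Hence $q_n(x)=2/t_k$ and $A_nf(x)=f(z_k)/2$. It follows that $T_{2n_k}f(x)\ge(1-e^{-2})f(z_k)/2\ge f(z_k)/3$, and so $\norm{T_{2n_k}f}_2^2\ge k/9$. Strong consistency fails by Theorem \ref{main}(b). Weak consistency fails for $Y=f(X)$ by Jensen's inequality.
\end{proof}

\subsection{Arbitrary Separable Metric Spaces}

In general spaces the obstacle is the radial form of the smoothers, and it can be removed without changing the recursion. We use nested partitions, as \citet{gkw} did for semi-recursive estimates in $\RR^d$.

Let $\BX$ be a separable metric space. Let $B_1,B_2,\dots$ list the balls with rational radii and centers in a countable dense set. Let $\CP_j$ be the partition generated by $B_1,\dots,B_j$, with $\CP_0\doteq\{\BX\}$, and let $\CP_j(x)$ be the cell containing $x$. Define
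\begin{equation}\label{part}
\Gamma_n\doteq\gamma_1+\dots+\gamma_n,\qquad j_n\doteq\lfloor\log_4\Gamma_n\rfloor,\qquad\kappa_n(x,z)\doteq\BI\big(z\in\CP_{j_n}(x)\big).
\end{equation}
These smoothers are symmetric and do not depend on $Q$. The estimate $\mu_n$ takes at most $\sqrt{\Gamma_n}$ values, and each step changes it on one cell.

\begin{corollary}\label{universal}
Let $\BX$ be a separable metric space with the smoothers \eqref{part}, and let $1\le p\le\infty$. If $p\in\{1,\infty\}$, let the gains be nonincreasing. Universal pointwise consistency and universal strong consistency on $\CM_p$ are each equivalent to
\[
\sum_n\gamma_n=\infty\qquad\text{and}\qquad{\rm G}_p,
\]
and they imply universal weak consistency. In particular, the single choice $\gamma_n=1/n$ is universally consistent in all three senses on every class $\CM_p$.
\end{corollary}

\begin{proof}
Necessity follows from Proposition \ref{gains} and Lemma \ref{excite}, applied to a point mass. For sufficiency, let $I_j\doteq\{n:j_n=j\}$ be the $j$-th stage and $t_j\doteq\sum_{n\in I_j}\gamma_n$. Since $\gamma_n\le1$ and $\Gamma_n\to\infty$, we have $2\cdot4^j\le t_j\le4^{j+1}$.

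The partition $\CP_j$ has at most $2^j$ cells, so $Q\{x:Q(\CP_j(x))<3^{-j}\}\le(2/3)^j$. By the Borel--Cantelli lemma, $\sum_jt_j\,Q(\CP_j(x))=\infty$ a.e. This is E.

The function $A_nf$ is the conditional expectation of $f$ given $\CP_{j_n}$, and these partitions generate the Borel $\sigma$-algebra. So \eqref{weak11} holds. Martingale convergence and \eqref{toeplitz} give $T_nf\to f$ a.e.\ for $f\in L_1(Q)$. If $f\in L_p(Q)$ with $p>1$, then $\sup_nT_n|f|\le\sup_nA_n|f|\in L_p(Q)$ by Doob's inequality, and hence $T_nf\to f$ in $L_s(Q)$.

For $p=1$ we need $T_nf\to f$ in $L_1(Q)$. This holds for bounded $f$, so it suffices to prove $\norm{T_n}_{L_1\to L_1}\le4$. For $f\ge0$, Fubini's theorem gives $\int T_nf\dd Q=\int f\sum_{j\le j_n}\tau_{n,j}\dd Q$, where
\[
\tau_{n,j}(z)\doteq\sum_{i\in I_j,\,i\le n}\gamma_i\int_{\CP_j(z)}P_{n,i}(x)\dd Q(x).
\]
On $\CP_j(z)$ we have $\bar g_l=\gamma_lQ(\CP_j(z))$ for $l\in I_j$. If we keep only these factors of $P_{n,i}$, the sum telescopes, so $\tau_{n,j}\le1$.

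Now let $j<k\doteq j_n-1$. Stage $k$ is complete at time $n$, hence $P_{n,i}(x)\le\exp(-t_kQ(\CP_k(x)))$ for $i\in I_j$. The cell $\CP_j(z)$ contains at most $2^{k-j}$ cells of $\CP_k$, and $ue^{-t_ku}\le1/t_k$ for $u\ge0$. Thus $\tau_{n,j}\le2^{k-j}t_j/t_k\le2^{j-k+1}$. These terms sum to at most $2$, and the last two stages add at most $2$. Theorem \ref{main} completes the proof.
\end{proof}

Corollary \ref{universal} applies to every distribution on $L_2(\RR)$, on $C[0,1]$, and on the spaces of Propositions \ref{tree} and \ref{surface}. It answers the question of \citet[Section 3.1]{tc} about Hilbert space valued regression, with a recursive estimate.

\section{Discussion}

We have characterized the strong and the pointwise consistency of the recursive estimate of the conditional kernel mean map. Three separate requirements emerge. The moments of the output determine how large the gains may be. The excitation condition determines how fast the smoothers may shrink. The geometry of the input space enters through the deterministic operators $T_n$. In Euclidean spaces this gives exact conditions on the gains and bandwidths, and nested partitions meet all three requirements in every separable metric space.

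Some questions remain. For $p=1$, Theorem \ref{main} gives only sufficient conditions. Corollaries \ref{euclid} and \ref{manifold} assume a monotone $K$; for other kernels the condition on $T_n$ has to be checked separately. Finally, we have not studied rates of convergence, and the partitions in \eqref{part} were chosen for generality rather than speed.

\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Lemma \ref{bounded}]
We use the blocking argument of stochastic approximation \citep{benaim}, with blocks that depend on $x$. We may assume $0\le F\le1$. Put $D_n\doteq\hT_nF(x)-T_nF_*(x)$, with $D_0\doteq\hT_0F\doteq0$. Then $D_n=(1-\bar g_n)D_{n-1}+\xi_n$, where $\xi_n$ is $g_n(F_n-\hT_{n-1}F)$ minus its conditional mean given $\CF_{n-1}$. We have $|\xi_n|\le2\gamma_n$ and $\EE[\xi_n^2|\CF_{n-1}]\le\gamma_n\bar g_n$.

Choose $0=n_0<n_1<\cdots$ so that the sum of $\bar g_n(x)$ over each block $(n_{k-1},n_k]$ lies in $[1,2]$. Let $\gamma^{(k)}$ be the largest gain in the $k$-th block, and put
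\[
\Delta_k\doteq\max_{n_{k-1}<n\le n_k}\Big|\sum_{i=n_{k-1}+1}^n\xi_i\Big|.
\]
By Theorem \ref{freedman}, $\PP(\Delta_k\ge\varepsilon)\le2\exp(-\varepsilon^2/(6\gamma^{(k)}))$ for $0<\varepsilon\le1$. These bounds are summable by G$_\infty$, so $\Delta_k\to0$ almost surely. For $n$ in the $k$-th block,
\[
D_n=P_{n,n_{k-1}}D_{n_{k-1}}+\sum_{i=n_{k-1}+1}^nP_{n,i}\,\xi_i.
\]
The coefficients $P_{n,i}\in[0,1]$ are nondecreasing in $i$, so summation by parts bounds the absolute value of the last sum by $2\Delta_k$. Hence $|D_{n_k}|\le e^{-1}|D_{n_{k-1}}|+2\Delta_k$, which gives $D_{n_k}\to0$. Within the block, $|D_n|\le|D_{n_{k-1}}|+2\Delta_k$, so $D_n\to0$.
\end{proof}

\section*{Appendix B.}

\begin{proof}[Proof of Lemma \ref{remainder}]
Put $f\doteq(U^p)_*\in L_1(Q)$, $y_n(x)\doteq\EE R_n(x)^p$ and $\varepsilon_n\doteq\EE(\gamma_nU-1)_+$. We have $R_n=(1-g_n)R_{n-1}+g_n(U_n-U_n')$, and both terms are nonnegative. For $u,v\ge0$ we use $(u+v)^p\le u^p+C(u^{p-1}v+v^p)$ and $u^{p-1}\le1+u^p$. By independence,
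\[
y_n\le(1-\bar g_n+C\varepsilon_n)\,y_{n-1}+C\varepsilon_n+C\gamma_n^p\,q_nA_nf.
\]
Let $a\doteq(p-1)/2$, and note that $q_nA_nf\le\norm{f}_1$. Where $q_n>\gamma_n^a$, the last term is at most $C\bar g_n\gamma_n^a$. Elsewhere $q_nA_nf\le(\norm{f}_1\gamma_n^aA_nf)^{1/2}$. Therefore
\[
y_n\le(1-\bar g_n+C\varepsilon_n)\,y_{n-1}+C\bar g_n\gamma_n^a+Cc_n,\qquad c_n\doteq\varepsilon_n+\gamma_n^{p+a/2}(A_nf)^{1/2}.
\]
By \eqref{weak11}, $\int(A_nf)^{1/2}\dd Q=\int_0^\infty Q(A_nf>t^2)\dd t\le1+C\norm{f}_1$. With \eqref{count1} and \eqref{count2}, this shows that $\sum_nc_n\in L_1(Q)$.

Choose $n_0$ so that $\gamma_n\le1/2$ for $n>n_0$. For such $n$ we have $1-\bar g_n+C\varepsilon_n\le(1-\bar g_n)(1+2C\varepsilon_n)$, and the product of the factors $1+2C\varepsilon_n$ is finite. Also $y_{n_0}\le n_0\,\EE U^p$. Iterating gives
\[
y_n\le C\Big(P_{n,n_0}+\sum_{i\le n}w_{n,i}\gamma_i^a+\sum_{i\le n}P_{n,i}c_i\Big).
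\]
The right hand side tends to zero a.e.\ by \eqref{toeplitz}, and it is dominated by $C(2+\sum_ic_i)\in L_1(Q)$. Hence $\int y_n\dd Q\to0$.
\end{proof}

\section*{Appendix C.}

Besides textbook facts about martingales and Bochner integrals, we used the following results.

\begin{theorem}[\citealp{freedman}]\label{freedman}
Let $\xi_1,\dots,\xi_N$ be martingale differences with $|\xi_i|\le b$, whose conditional variances sum to at most $v$ almost surely. Then, for $\varepsilon>0$,
\[
\PP\Big(\max_{n\le N}\Big|\sum_{i\le n}\xi_i\Big|\ge\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2}{2v+2b\varepsilon/3}\Big).
\]
\end{theorem}

\begin{theorem}\label{besi}
Let $Q$ be a Borel probability measure on $\RR^d$ or on a connected $d$-dimensional smooth Riemannian manifold. Put $Mf(x)\doteq\sup_{r>0}Q(B(x,r))^{-1}\int_{B(x,r)}|f|\dd Q$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $f\in L_1(Q)$, then $Q(B(x,r))^{-1}\int_{B(x,r)}|f-f(x)|\dd Q\to0$ as $r\to0$, for a.e.\ $x$.
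\item $\liminf_{r\to0}Q(B(x,r))/r^d>0$ for a.e.\ $x$.
\item In $\RR^d$, or if $Q$ has compact support, $Q(Mf>t)\le C\norm{f}_1/t$ for all $t>0$, and $M$ is bounded on $L_p(Q)$ for $p>1$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) are the standard consequences of the Besicovitch covering theorem and of Marcinkiewicz interpolation. On a manifold the covering theorem holds for small balls centered in a compact set, see \citet[2.8.9, 2.8.14, 2.8.18, 2.9.9]{federer}. Larger balls centered in a compact support have mass bounded from below, so they do not affect (c). Part (b) is Lemma 2.2 of \citet{devroye} in $\RR^d$, and it transfers to manifolds through a countable atlas of bi-Lipschitz charts. By monotone limits of balls, the statements are the same for open and for closed balls.

\end{document}
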